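# Structural Controllability of a Consensus Network with Normalized Symmetric Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undirected leader-follower consensus networks in which the weights at every follower must sum to one. Self-weights may be allowed at any set of followers, and the sums at the leaders are unconstrained. Without normalization, structural controllability is known to be equivalent to leader-follower connectivity. For every leader-follower connected topology that admits positive normalized weights, we determine the generic dimension of the controllable subspace. Exactly three structures lower it: dilations, doubled trees hanging at one node, and even cycles of length at least six hanging at a leader. Criteria that treat the edge weights as independent miss the last two. The resulting controllability test is necessary and sufficient, allows any number of leaders, and runs in polynomial time.

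## I. Introduction

Structural controllability asks whether a system with a given interconnection pattern is controllable for some, and hence almost all, parameter values. Lin [1] answered this for independent parameters: every state must be reachable from the input, and the graph must have no dilation. Parameters that occur in several entries through rank-one coefficient matrices were treated in [2] and [3]. Symmetric weights were studied in [4]–[6], and Lin's two conditions remain the criterion for them.

In a consensus network, the diagonal of the state matrix also depends on the edge weights. Kazemi, Zamani and Chen [7] accounted for this dependence and proved that leader-follower connectivity is necessary and sufficient; see also [8] and the extension [9]. Related generic properties of Laplacian eigenvectors appear in [10] and [11]. These results on undirected networks all let each edge weight vary freely.

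Consensus weights, however, are often normalized, so that each follower moves toward a weighted average of its neighbors. Together with symmetry, this ties the weights of different edges to each other. We ask what becomes of the theorem of [7] under this constraint.

The rank-one theory does not answer the question. On a path of $n$ followers between two leaders, one parameter remains, and its coefficient matrix has rank $n$. The tests for higher rank in [12] and [13] are algebraic, and checking them generally takes exponential effort.

For a leader-follower connected graph $\mathcal G$ with $n$ followers that admits positive normalized weights, we prove that the controllable subspace has generic dimension
$$
n-d(\mathcal G)-\sum_{\text{mirrors }K}\frac{|K|}{2}-\sum_{\text{rings }C}2\left\lfloor\frac{|C|-2}{4}\right\rfloor . \tag{1}
$$
Here $d(\mathcal G)$ measures dilation, a mirror is a doubled tree hanging at one node, and a ring is an even cycle hanging at a leader.

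It is known that symmetry obstructs controllability [14], and unweighted cycles were analyzed in [15]. Our main contribution is that the list in (1) is complete. The closest result in spirit is that of Berkolaiko and Liu [16] for metric graphs with free edge lengths, where loops are the only generic cause of eigenfunctions vanishing at vertices.

Section II collects the tools, and Section III states the problem. Section IV treats three elementary networks with one leader. Section V reduces the general case to them, and Section VI concludes.

## II. Preliminaries

### A. Graph Notation

A *network* is an undirected graph $\mathcal G=(V,E)$ without parallel edges whose nodes are $n$ followers and some leaders. Every edge meets a follower, and followers may carry loops. A *leader edge* is an edge that meets a leader. The network is *leader-follower connected* if every follower has a path to a leader. The *f-components* of a set of edges are its connected parts when paths may not pass through leaders.

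For $w\in\mathbb R^E$, the weighted adjacency matrix, with followers listed first, is
$$
W(w)=\begin{bmatrix}M(w)&B(w)\\B(w)^\top&0\end{bmatrix}.
$$
Let $\mathcal A$ be the affine space of weights satisfying
$$
\sum_{j\in V}w_{ij}=1\quad\text{for every follower } i, \tag{2}
$$
where a loop is counted once. Let $\mathcal Z$ be its space of directions and $\mathcal P$ the polytope of its nonnegative points. We call $\mathcal G$ *normalizable* if $\mathcal P$ has a strictly positive point. *Generic* means outside a proper algebraic subset of $\mathcal A$.

Until Theorem 2, all networks are normalizable and leader-follower connected. Then $M(w)$ has spectral radius less than one for positive $w\in\mathcal A$. Moreover, any prescribed row sums can be attained on a spanning forest rooted at the leaders, by solving from the leaves. Hence $\dim\mathcal A=|E|-n$, and $\mathcal A$ has an integer point.

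### B. Pieces and Ears

This subsection adapts alternating trees and ear decompositions from matching theory [17].

At a vertex of $\mathcal P$, every f-component of the support is one of four *atoms*:

- a loop of weight 1;
- a leader edge of weight 1, whose follower we call *pendant*;
- a *pair* of followers joined with weight 1;
- an odd cycle of followers with weights $1/2$.

Indeed, the corresponding columns of (2) are independent, so the component has at most as many edges as followers. A follower with only one edge gives one of the first three atoms. Otherwise counting gives a cycle, which is odd by independence.

Suppose that the support of some $w\in\mathcal P$ consists of atoms and one further f-component $H$ that contains a leader edge. We call $H$ a *piece*. It is itself a normalizable, leader-follower connected network, and freezing the atoms embeds $\mathcal A(H)$ in $\mathcal A$. A piece of a piece is a piece.

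A *circuit* is a piece with $\dim\mathcal A(H)=1$. It has one more edge than followers, and at least two edges at each follower. Counting degrees leaves three types:

- a path from a leader to another leader or to a loop;
- an even cycle through one leader;
- a *lollipop*: a path of length $h\ge0$ from a leader to a node $v$, together with an odd cycle through $v$.

An even cycle cannot hang at a follower $v$, since it would use up the row sum of $v$. In each type, all weights vary along $\mathcal A(H)$.

**Lemma 1.** Let $H$ be a piece and $e\notin H$ an edge at a follower of $H$. There is a piece $H'\supset H\cup\{e\}$ of dimension one more, with the following properties.

1. The *ear* $H'\setminus H$ is a path, possibly closed, that starts with $e$. It ends at a follower of $H$, at a leader, in a loop, or in an attached odd cycle. In the first case its length is odd, and its inner nodes belong to pairs.
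2. The weights of the ear are determined by $\tau=w_e$ and are positive for $0<\tau<1$.

*Proof.* Call a path alternating if it starts with $e$ and its second, fourth, … edges are pairs. Suppose that one of odd length ends with a loop, or ends at a leader, a follower of $H$, or an atom other than a pair. Give it the weights $\tau,1-\tau,\dots,\tau$. If it ends at an atom, add the atom to the ear. Use weight $1-\tau$ on its loop or leader edge, or weights $(1\mp\tau)/2$ alternately around its cycle.

Otherwise, grow a maximal tree of alternating paths. Let $I$ and $O$ be its nodes of odd and of positive even depth. Then $|I|=|O|$, there is no loop in $O$, and all neighbors of $O$ lie in $I\cup O$. If they all lay in $I$, the edges at $O$ would use up the row sums of $I$, forcing $w_e=0$ on $\mathcal P$. So an edge joins two nodes of $O$. It closes an odd cycle at the end of an even alternating path. Use $\tau,1-\tau,\dots,1-\tau$ on this path and $\tau/2,1-\tau/2,\dots,\tau/2$ on the cycle.

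In both cases, for small $\tau$ a small change of the weights of $H$ restores (2). The ear adds one more edge than followers, so the dimension rises by one. ∎

**Lemma 2.** Suppose $E$ has one f-component. Let $g$ be a linear function of the leader-edge weights that is nonconstant on $\mathcal A$. Then $\mathcal Z$ is spanned by the directions of the circuits on which $g$ varies.

*Proof.* Call these $g$-circuits. A one-dimensional face of $\mathcal P$ on which $g$ varies gives one, so they exist. We claim that every edge of $\mathcal G$ lies in one.

Let $L$ be a $g$-circuit and $e\notin L$ an edge at one of its followers. Form $H'$ by Lemma 1. The polygon $\mathcal P(H')$ has the side $\mathcal P(L)=\{\tau=0\}$, and $g$ must vary on a second side.

If $\tau$ were constant on the second side, the two sides would be parallel. All weights of $L$ would then vary on it, and so be positive at its midpoint. This forces $0<\tau<1$, so all weights of $H'$ would be positive at a boundary point, which is impossible. Hence the second side gives a $g$-circuit containing $e$. The claim follows by connectedness.

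Now use Lemma 1 to build pieces $L=H_1\subset H_2\subset\dots\subset E$. By the claim, each $H_{i+1}$ contains a $g$-circuit with an edge outside $H_i$. Its direction supplies the one new dimension. ∎

### C. Matrix-Algebraic Terminology

A *hidden vector* at $(\lambda,w)$ is a nonzero $x\in\mathbb C^V$ that vanishes on the leaders and satisfies $W(w)x=\lambda x$. Equivalently, $Mx=\lambda x$ and $B^\top x=0$. We allow complex $w$ satisfying (2).

Factor $\chi(\lambda,w)=\det(\lambda I-M(w))$ into irreducible polynomials on $\mathbb C\times\mathcal A$ that are monic in $\lambda$. A *hidden factor* is such a factor $F$ that depends on $w$ and has a hidden vector at each of its complex zeros. A circuit is *active* for $F$ if $F$ varies along it.

**Lemma 3.**

1. Let $X$ be a fixed subspace. For generic $w$, the eigenvalue of any hidden vector in $X$ is a root of a factor of $\chi$ that has a hidden vector in $X$ at each of its zeros.
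2. An irreducible factor that does not depend on $w$ equals $\lambda$.
3. Let $F$ be a hidden factor and $H$ a piece. Every irreducible factor of $F|_{\mathcal A(H)}$ that depends on $w$ is a hidden factor of $H$.
4. If a factor is constant along one real line in $\mathcal A$, it is constant along all parallel lines.

*Proof.* 1) The pairs $(\lambda,w)$ with a hidden vector in $X$ form an algebraic subset of the hypersurface $\chi=0$. Each of its components is a component of the hypersurface or has dimension less than $\dim\mathcal A$.

2) Let the factor be $\lambda-c$. Since $\mathcal A$ has an integer point, $c$ is an algebraic integer. Its conjugates are eigenvalues of $M(w)$ at a positive rational $w$, so they all have modulus less than one. Hence $c=0$.

3) On a dense subset of the zero set of this factor, $\lambda$ is not an eigenvalue of an atom. Hidden vectors there are supported on $H$. Having such a vector is a closed condition.

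4) This is a familiar property of hyperbolic polynomials [18]. The sum of the squared roots is a polynomial of degree at most two in $w$, and it is nonnegative for real $w$. If it is constant on one line, it is therefore constant on every parallel line. The roots are then bounded on such a line, so the coefficients, being polynomials, are constant. ∎

By Lemma 3(4), in the setting of Lemma 2 every hidden factor has an active $g$-circuit.

## III. Problem Formulation

Each follower obeys $\dot x_i=-\sum_j w_{ij}(x_i-x_j)$, and the leaders' states form the input $u$. Under (2), this gives
$$
\dot x=(M-I)x+Bu. \tag{3}
$$
A loop does not affect the consensus law. It only permits the other weights at its follower to sum to less than one. The leaders do not run the law, so their sums are not constrained.

We call (3) *structurally controllable* if it is controllable for some positive $w\in\mathcal A$. Since $M$ is symmetric, the real hidden vectors span the orthogonal complement of the controllable subspace.

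**Definition 1.** The *deficiency* is $d(\mathcal G)=\max_S\,(|S|-|N(S)|)$, taken over all sets $S$ of followers, including the empty set. Here $N(S)$ contains every node adjacent to a node of $S$. Leaders are included, and a follower with a loop is adjacent to itself. A *dilation* is a set with $|N(S)|<|S|$.

**Definition 2.** A *doubled tree* consists of a rooted tree, a disjoint copy of it, and *rungs* $aa'$ joining nodes to their copies. Every childless node has a rung, and the other nodes may have one. A *mirror* is a doubled tree $K$ of followers that meets exactly two further edges of $\mathcal G$, which join its two roots to one node $v\notin K$. We write $|K|$ for its number of nodes.

**Definition 3.** A *ring* is a cycle $C$ of even length $|C|$ through exactly one leader whose followers meet no other edge or loop.

**Example 1.** Take a square of followers and join a leader to two adjacent corners. The square is a mirror. Condition (2) makes its two tree edges equal in weight, and then also the two leader edges. Thus at most two of the four modes are controllable, although the graph is connected and has no dilation.

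**Example 2.** A ring of length six has weights $t,s,t,s,t,s$ with $s=1-t$. For $0<t<1$, the vectors $B$, $MB$ and $M^2B$ are proportional to
$$
(t,0,0,0,s),\qquad(0,1,0,1,0),\qquad(s,0,1,0,t).
$$
Since $s^2+t=s+t^2$, the vector $M^3B$ is proportional to $MB$. Two modes are lost. There is no dilation, and for $t\ne1/2$ no nontrivial symmetry of the weighted graph fixes the leader.

## IV. Elementary Networks with a Single Leader

In this section $r$ denotes the leader.

### A. Rings

**Lemma 4.** For generic weights on a ring of length $2k$, the hidden vectors span a space of dimension $2\lfloor(k-1)/2\rfloor$, and their eigenvalues are nonzero.

*Proof.* The weights alternate between $t$ and $1-t$. Take $0<t<1$ with $t\neq1/2$. The matrix $W$ commutes with rotation by two steps. Its eigenvalues are $\pm|t+(1-t)\omega|\ne0$ with $\omega^k=1$, and the corresponding Fourier eigenvectors vanish nowhere. Eigenvalues coincide only for conjugate values of $\omega$. Each double eigenvalue gives one line of hidden vectors, and the simple ones give none. ∎

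### B. Theta Graphs

A *theta graph* consists of three internally disjoint paths between two branch nodes.

**Lemma 5.** A theta graph with one leader $r$ has no hidden factor if its three paths are odd. The same holds if they are even and $r$ is a branch node.

*Proof.* Suppose $F$ is a hidden factor.

*Odd paths.* Let the lengths be $2k_i+1$. The two classes of the bipartition have equal size, so the weights at $r$ also sum to one. Path $i$ therefore has weights $t_i,1-t_i,\dots,t_i$, with $t_1+t_2+t_3=1$. Identifying the classes by the reflection that exchanges the branch nodes gives
$$
W=\begin{bmatrix}0&J\\J&0\end{bmatrix},\qquad J=J^\top,\qquad J\mathbf 1=\mathbf 1 .
$$

Put $f(t)=F(0,t)$. When $t$ is a unit coordinate vector, $W$ is a permutation matrix, so $|f|=1$. For positive weights, $|f|<1$. Hence $f=0$ contains an irreducible complex curve $\Gamma$, which is none of the six lines $t_i\in\{0,1\}$.

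Fix $t\in\Gamma$ off these lines and put $\rho_i=t_i/(t_i-1)$. Let $q$ have the entry $\rho_i^j$ at distance $2j$ from the first branch node along path $i$. Then $q$ vanishes nowhere, and recursion along the paths shows that $\ker J\subset\mathbb Cq$.

Approach $(0,t)$ by zeros of $F$ with $\lambda\ne0$. At such a zero, the part $\xi$ of a hidden vector on the class of $r$ is nonzero and satisfies $J^2\xi=\lambda^2\xi$. Normalizing and passing to a limit gives $\xi\ne0$ with $J^2\xi=0$ and $\xi_r=0$. Because of its zero entry, $\xi\notin\ker J$. So $J\xi$ is a nonzero multiple of $q$, and $Jq=0$. Consequently $\mathbf 1^\top q=q^\top q=0$, that is,
$$
1+\sum_{i}\sum_{j=1}^{k_i}\rho_i^{j}=0,\qquad 1+\sum_{i}\sum_{j=1}^{k_i}\rho_i^{2j}=0. \tag{4}
$$

Let $t$ tend to infinity on $\Gamma$. After relabeling and passing to a subsequence, $t_1,t_2\to\infty$, so $\rho_1,\rho_2\to1$. By (4), $k_3\ge1$ and $\rho_3$ has a finite limit point $\rho$. Put $c=1+k_1+k_2$, which is at least 2 because there are no parallel edges. Summing the geometric series in the limit of (4) gives
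$$
\rho^{k_3+1}=c-(c-1)\rho,\qquad \rho^{2k_3+2}=c-(c-1)\rho^2 .
$$
Squaring the first equation and subtracting the second yields $c(c-1)(\rho-1)^2=0$. But $\rho=1$ contradicts the limit of (4).

*Even paths.* Let the lengths be $2k_i$. The weights on path $i$ alternate between $t_i$ and $1-t_i$, with $\sum t_i=1$. Let $\Lambda(\kappa)$ be the Laplacian of three paths between the branch nodes, where path $i$ has $k_i$ edges of weight $\kappa_i$.

Restrict a hidden vector with $\lambda\ne0$ to the class of $r$. The equation $W^2x=\lambda^2x$ makes the restriction an eigenvector of $\Lambda(\kappa)$ that vanishes at $r$, where $\kappa_i=t_i(1-t_i)$.

The existence of such an eigenvector is a homogeneous algebraic condition on $\kappa$. Near $t=(\frac13,\frac13,\frac13)$, the ratios $\kappa_1:\kappa_2:\kappa_3$ fill an open set, so the condition holds for all $\kappa$. As in Lemma 3(1), some monic irreducible factor of $\det(\mu I-\Lambda(\kappa))$ has such an eigenvector at every zero. The sum of its roots is a linear form in $\kappa$.

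If only $\kappa_i$ is nonzero, an eigenvector vanishing at $r$ vanishes along path $i$, so $\mu=0$. The linear form is thus zero. For positive $\kappa$, however, an eigenvector with a zero entry has $\mu>0$. This is a contradiction. ∎

### C. Lollipops

Label the cycle $v=u_0,u_1,\dots,u_{2k},u_{2k+1}=v$, and put $u_i'=u_{2k+1-i}$. Its weights are $t,1-t,\dots,t$. The *stem* $v=s_0,s_1,\dots,s_h=r$ has weights $1-2t,2t,1-2t,\dots$.

Call a vector *even* or *odd* according to its behavior under $u_i\leftrightarrow u_i'$. Let $\Phi_k(\lambda,t)$ be the characteristic polynomial of $M$ on odd vectors. It has degree $k$.

**Lemma 6.** When all weights are nonzero, the hidden vectors of a lollipop are exactly the odd eigenvectors. The polynomial $\Phi_k$ is irreducible, and so it is the only hidden factor.

*Proof.* Odd eigenvectors are hidden. The even part of a hidden vector vanishes, by recursion starting at $r$.

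On odd vectors, $M$ is tridiagonal with a single nonzero diagonal entry, and expansion gives $\Phi_k(0,t)=\pm(1-t)^k$. By comparing degrees, a monic factor of degree $j$ has constant term a nonzero multiple of $(1-t)^j$. Every factor therefore vanishes at $(0,1)$. At $t=1$, however, zero is a simple root and the other roots are $\pm1$. So there is only one factor. ∎

Section V needs estimates near this point. Let $t=1+\varepsilon$ with $\varepsilon>0$ small; this point lies in $\mathcal A$, though not in $\mathcal P$. Let $\lambda=O(\varepsilon^k)$ be the small root of $\Phi_k$, and let $x$ be its odd eigenvector. Let $z$ be an even vector, not required to vanish at $r$, that satisfies $Wz=\lambda z$ at all followers.

Write $x_j=x(u_{2j+1})$ and $z_j=z(u_{2j+1})$, so that $x_k=0$. The equations at $u_{2j}$ read
$$
tx_j=\varepsilon x_{j-1}-\lambda x_{k-j},\qquad tz_j=\varepsilon z_{j-1}+\lambda z_{k-j},\qquad 1\le j\le k .
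$$
For small $\varepsilon$, they determine the vectors on the cycle uniquely from $x_0$ and $z_0$. Take $x_0=z_0=1$, and write $\sim$ when a ratio tends to one as $\varepsilon\to0$. The two recursions and their difference give
$$
x_j\sim z_j\sim\varepsilon^j\ \ (j<k),\qquad \lambda\sim\varepsilon^k,\qquad z_j-x_j\sim2\varepsilon^{2k-j}\ \ (1\le j\le k). \tag{5}
$$

On the stem, $z(s_0)\sim2\varepsilon^k$ and $z(s_1)\sim2$. Further, $2z(s_{i+1})\sim\lambda z(s_i)+z(s_{i-1})$ for odd $i$, and $z(s_{i+1})\sim2z(s_{i-1})$ for even $i\ge2$. Hence there are constants $c_i>0$ with
$$
z(s_i)\sim c_i\varepsilon^k\ \ (i\text{ even}),\qquad z(s_i)\sim c_i\ \ (i\text{ odd}). \tag{6}
$$
In particular $z(r)\ne0$. So $M$ has no even eigenvector for $\lambda$, and $\lambda$ is a simple eigenvalue of $M$.

Finally, put $m(a,b)=x(a)z(b)+x(b)z(a)$. This quantity changes sign under the reflection. By (5), $x_iz_j-x_jz_i\sim2\varepsilon^{2k+i-j}$ for $i<j\le k$. In terms of the nodes,
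$$
m(u_p,u_q)\sim
\begin{cases}
2\varepsilon^{k+(p+q-1)/2}, & p+q\text{ odd},\ p+q<2k+1,\\
2\varepsilon^{(p+q-2)/2}, & p,q\text{ odd},\ p,q<2k .
\end{cases}\tag{7}
$$

## V. Structural Controllability under Multiple Leaders

We return to a general network. The first two lemmas show that an active lollipop forces a mirror. In both, a hidden factor $F$ is fixed.

**Lemma 7.** Let $L$ be an active lollipop and $1\le i\le k$. An edge outside $L$ at $u_i$ or $u_i'$ either joins these two nodes or enters a connected component $D$ of the followers outside $L$. In the second case:

1. the edges meeting $D$ form a bipartite graph on $D\cup\{u_i,u_i'\}$, with $u_i$ and $u_i'$ in opposite classes;
2. replacing the arc $u_i,u_{i+1},\dots,u_i'$ by a suitable path through $D$ gives another active lollipop.

### Proof of Lemma 7

*Step 1: a potential.* By Lemmas 3(3) and 6, $\Phi_k$ divides $F|_{\mathcal A(L)}$. Take $w\in\mathcal A(L)$, $\lambda$, $x$ and $z$ as in Section IV-C. For small $\varepsilon$, $\lambda$ is not an eigenvalue of any atom, so it is a simple eigenvalue of the full matrix $M$.

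Extend $x$ by zero. Set $z=z(r)/\lambda$ on followers pendant at $r$, and $z=0$ on the remaining nodes. Then $Wz=\lambda z$ at every follower.

At nearby weights, the continuation of $\lambda$ is a root of $F$, so the continuation of $x$ is hidden. Differentiating in a direction $Z\in\mathcal Z$ gives
$$
W(Z)x+(W-\lambda I)\dot x=\dot\lambda x,
$$
where $\dot x$ vanishes on the leaders. Multiplying by $z^\top$ and using $z^\top x=0$, we get $z^\top W(Z)x=0$.

This linear form vanishes on $\mathcal Z$, so it is a combination of the row sums in (2). Thus there is a function $y$ on $V$, zero on the leaders, such that
$$
y(a)+y(b)=m(a,b)\quad\text{for every edge or loop } ab \text{ of }\mathcal G. \tag{8}
$$

It follows that $y=0$ on the stem and on pendant followers, and that $y(u_p')=-y(u_p)$. Put $Y_p=(-1)^{p-1}y(u_p)$. Then $Y_0=0$, $Y_{2k+1-p}=Y_p$, and $Y_{p+1}-Y_p=(-1)^pm(u_p,u_{p+1})$. By (7),
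$$
Y_p\sim2\varepsilon^k\ \ (1\le p\le2k),\qquad |Y_q-Y_p|\sim2\varepsilon^{k+p}\ \ (p<q<2k+1-p). \tag{9}
$$
So for small $\varepsilon$, the numbers $|y(u_1)|,\dots,|y(u_k)|$ are nonzero and distinct.

*Step 2: chords and loops.* Consider an edge $u_pu_q$ with $1\le p\le q\le2k$ and $p+q\neq2k+1$. We may reverse the labeling of the cycle.

If $p$ and $q$ have equal parity, take both odd. Then (8) requires $4\varepsilon^k\sim2\varepsilon^{(p+q-2)/2}$, which is false.

Otherwise, take $p+q<2k+1$. Comparing orders in (7)–(9) gives $p=(p+q-1)/2$. So $q=p+1$, and the edge belongs to $L$.

*Step 3: edges to the stem.* Let an edge outside $L$ join $u_p$, with $p<2k$ odd, to a node $b$ that lies on the stem or is pendant at $r$. Then (8) gives $z(b)\sim2\varepsilon^{k-(p-1)/2}$, which tends to zero. By (6), this forces $p=1$ and $b=s_{2j}$ with $j\ge1$.

In that case $H=L\cup\{u_1s_{2j}\}$ is a piece. By Lemma 3(3), it has a hidden factor $F'$. Deleting $u_1v$ from $H$ leaves a lollipop $L''$ with cycle length $2(k+j)+1$. Both $L$ and $L''$ contain all followers of $H$.

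By Lemma 6, $F'$ restricts to a power of $\Phi_k$ on $L$ and to a power of $\Phi_{k+j}$ on $L''$. Since $\lambda$ is simple, the first restriction is $\Phi_k$ itself. Thus $F'$ has degree $k<k+j$, a contradiction.

*Step 4: the remaining edges.* Apart from $u_iu_i'$, every edge $ab\notin L$ with $a\in\{u_i,u_i'\}$ now has $x(b)=z(b)=0$. Hence $y(b)=-y(a)\ne0$, so $b$ is a follower outside $L$. Let $D$ be its component.

By Step 3, $m=0$ on every edge meeting $D$. Along these edges, $y$ therefore alternates between $y(u_i)$ and $-y(u_i)$. Among the leaders and the nodes of $L$, only $u_i$ and $u_i'$ take these values. This proves the first assertion and part 1.

*Step 5: a new active lollipop.* Apply Lemma 1 to $L$ and the edge $ab$. By part 1, the ear is an odd path through $D$, which we write as $u_i,b,\dots,b',u_i'$. The inner nodes of the old arc can be split into pairs, so the new lollipop $L'$ is a circuit. Let $Z$ be its direction, with values $1,-1,\dots,1$ around its cycle.

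If $L'$ were not active, Lemma 3(4) would make the simple eigenvalue $\lambda$ constant along $w+\tau Z$. For $i\ge2$, its first derivative is a positive multiple of
$$
x^\top M(Z)x=4\sum_{l=1}^{i-1}(-1)^lx(u_l)x(u_{l+1})\sim4\lfloor i/2\rfloor\,\varepsilon^{k-1}\ne0 .
$$

For $i=1$, we have $M(Z)x=e_{b'}-e_b$. The second derivative is a positive multiple of
$$
(e_b-e_{b'})^\top(\lambda I-M)^{+}(e_b-e_{b'}),
$$
where $+$ denotes the pseudoinverse. This equals $2/(\lambda+1)$ if $b$ and $b'$ form one pair, and $2\lambda/(\lambda^2-1)$ if they lie in different pairs. Neither value is zero, so $L'$ is active. ∎

**Lemma 8.** In an active lollipop, $u_1$ and $u_1'$ are the roots of a mirror.

*Proof.* For $0\le i<k$, let $D_i(L)$ be the connected component of $u_{i+1}$ in $\mathcal G-\{u_i,u_i'\}$. By Lemma 7, it consists of $u_{i+1},\dots,u_{i+1}'$ and the sets $D$ attached to these nodes. It contains no leader or loop, and only the edges $u_iu_{i+1}$ and $u_i'u_{i+1}'$ leave it.

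We show that $D_i(L)$ is a doubled tree with roots $u_{i+1},u_{i+1}'$. We use induction on its size, over all active $L$ and all $i$.

Delete the two roots. By Lemma 7(2), each remaining component is $D_{i+1}(L')$ for an active lollipop $L'$, possibly $L$ itself. It is therefore a doubled tree whose roots are joined to $u_{i+1}$ and $u_{i+1}'$, respectively. If no component remains, then $i+1=k$ and the rung $u_ku_k'$ is present. This completes the induction, and $D_0(L)$ is the required mirror. ∎

The next lemma handles the eigenvalue zero. Its version without normalization is in [6]. We transfer it by diagonal scaling, in the manner of Sinkhorn [19].

**Lemma 9.** The generic rank of $[M\ \ B]$ on $\mathcal A$ is $n-d(\mathcal G)$.

*Proof.* The rows in $S$ are supported on the columns in $N(S)$, which gives the upper bound.

By the defect form of Hall's theorem, some set $R$ of $n-d(\mathcal G)$ followers has an injection $\pi$ sending each to a neighbor. The arrows $i\to\pi(i)$ form disjoint paths and cycles. Replace each even cycle by 2-cycles. Give weight 1 to the edges used and weight 0 to the others. The submatrix with rows $R$ and columns $\pi(R)$ is nonsingular, since its blocks are unit triangular or come from loops, pairs and odd cycles. So the rank $n-d(\mathcal G)$ is attained on a dense subset of $\mathbb R^E$.

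Now consider the map $(\eta,w)\mapsto(e^{\eta_i+\eta_j}w_{ij})$, where $w\in\mathcal A$ and $\eta\in\mathbb R^V$ vanishes on the leaders. It preserves the rank. At $\eta=0$ and positive $w$, the derivative of the row sums with respect to $\eta$ is $I+M$, which is invertible. The image therefore contains an open subset of $\mathbb R^E$, and the same rank is attained on $\mathcal A$. ∎

We can now state the main result.

**Theorem 1.** Let $\mathcal G$ be normalizable and leader-follower connected. For generic $w\in\mathcal A$, the controllable subspace of (3) has dimension (1). No $w\in\mathcal A$ gives a larger dimension.

### Proof of Theorem 1

*Mirrors.* Let a mirror $K$ be attached at $v$. Then $K\cup\{v\}$ is a block of $\mathcal G$, it is the only block meeting $K$, and $v$ is its node nearest to the leaders. So distinct mirrors are disjoint.

By (2) and induction from the leaves, each tree edge of $K$ has the same weight as its copy. The two edges to $v$ also have equal weights. Hence the space $X_K$ of vectors on $K$ with $x(a')=-x(a)$ is $M$-invariant and annihilated by $B^\top$. It contributes $|K|/2$ uncontrollable dimensions.

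It remains to count the hidden vectors in $X$, the orthogonal complement of all the spaces $X_K$.

*The eigenvalue zero.* Given $K$, choose a vertex of $\mathcal P$ at which its two edges to $v$ have weight less than one. There $\ker M$ is supported on the pendant followers, and none of them is in $K$. So $M$ is generically nonsingular on $X_K$. The hidden vectors with $\lambda=0$ thus lie in $X$, and by Lemma 9 they contribute $d(\mathcal G)$ dimensions.

*Nonzero eigenvalues.* Different f-components of $E$ have independent weights. By Lemma 3(2), they generically share no nonzero eigenvalue, so we treat them separately. A ring contains no mirror, and Lemma 4 gives its term in (1).

Consider any other f-component as a network of its own. If it contributed, Lemma 3 would give a hidden factor $F$ with a hidden vector in $X$ at every zero. For each leader $r$, put $g_r=\sum_iw_{ir}$.

*Case 1: some $g_r$ is nonconstant.* There is an active $g_r$-circuit. It is not an even cycle, because $g_r$ is constant on those. It is not a path to another leader or to a loop, because recursion from the leader excludes hidden vectors there when the weights are nonzero. So it is a lollipop.

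At the zero of $F$ used in Lemma 7, the eigenspace is spanned by $x$, with $x(u_1)=1$ and $x(u_1')=-1$. By Lemma 8, $x\notin X$. This is a contradiction.

*Case 2: every $g_r$ is constant.* Choose a leader $r$ that has a neighbor, and write $g_r$ as a combination of the row sums with coefficients $y_i$. Then $y_i=1$ at the neighbors of $r$, and $y_i=-y_j$ for adjacent followers. Also $y_i=0$ at loops and at neighbors of other leaders. Connectedness gives $y_i=\pm1$ at every follower. The network is therefore bipartite, and $r$ is its only leader.

Some leader edge has nonconstant weight. Otherwise each would have weight 1, as one sees at a vertex of $\mathcal P$, and the network would be a single edge. So there is an active circuit, which must be an even cycle through $r$.

Since the network is not a ring, Lemma 1 adds an ear to this cycle. The ear either has odd length and ends at another follower, or it ends at $r$. The resulting piece is a theta graph as in Lemma 5. By Lemma 3(3) it has a hidden factor, a contradiction.

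This proves (1). The last assertion holds because the generic rank of the Kalman matrix is its maximum rank. ∎

**Theorem 2.** Let $\mathcal G$ be normalizable. The system (3) is structurally controllable if and only if $\mathcal G$ is leader-follower connected and has no dilation, no mirror, and no ring of length at least six.

### Proof of Sufficiency

Under these conditions, (1) equals $n$. The positive weights form a nonempty open subset of $\mathcal A$, so they include generic points.

### Proof of Necessity

Followers with no path to a leader are unaffected by the input. If $\mathcal G$ is leader-follower connected, each of the three structures makes (1) smaller than $n$. ∎

**Remark 1.** If every follower has a loop, the network is normalizable and none of the three structures occurs. Any positive edge weights then satisfy (2) after a change of time scale and a choice of loop weights. Theorem 2 thus contains the criterion of [7].

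**Remark 2.** Formula (1) can be evaluated in polynomial time. Normalizability is a linear program, and $d(\mathcal G)$ comes from a maximum bipartite matching. Rings, and mirrors with their attachment nodes, are blocks of $\mathcal G$. A mirror is recognized by repeatedly deleting pairs of roots, as in Lemma 8.

## VI. Conclusion

For undirected, leader-follower connected consensus networks that admit positive weights normalized at the followers, we determined the generic dimension of the controllable subspace. Connectivity alone no longer gives structural controllability. Normalization brings back Lin's dilations and creates exactly two further obstructions: mirrors, and rings of length at least six. Networks whose leaders must also satisfy (2), and directed networks with doubly stochastic weights, are not treated here.
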